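\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\PS}{\mathsf{P}^{\Sigma_2^p}}

\title{One Search per Pattern: \\ The Complexity of Exact Predictive Pattern Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many searches over a database are needed to find the optimal $L_1$-penalized model over all of its item-sets or subgraphs.
Boosting-type methods search at least once for each of the $s$ patterns in that model, whereas safe pattern pruning searches once and returns a superset of them.
We show that, in the worst case, a number of rounds linear in $s$ cannot be avoided.
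First, a method that sees the database through pattern searches needs $s/2-1$ rounds to find a small superset, even if it can optimize any criterion exactly and retrieve exponentially many patterns in each round.
This bound uses no complexity assumption.
Second, for explicitly given databases and arbitrary $\mathsf{NP}$ searches, $O(s)$ rounds suffice, and every computation with $s/2-1$ rounds can be encoded in an optimal item-set model with $s$ patterns.
Third, prediction with the optimal model is $\PNP$-complete for item-sets and $\PS$-complete for graphs.
The hardness persists with bounded responses, large coefficients and bounded noise in every response.

\vspace{.1in}
\begin{center}{\bf Keywords}\end{center}
Predictive pattern mining, Safe screening, Column generation, Adaptivity, Polynomial hierarchy
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the cost of solving predictive pattern mining problems exactly.
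Each record of a database is an item-set or a graph, and each pattern $t$ gives a binary feature that tells whether $t$ occurs in the record.
One fits a model
\begin{equation}\label{eq:model}
 G\ \longmapsto\ \sum_{t} w_t\, I(t\subseteq G)+b
\end{equation}
with an $L_1$ penalty.
The optimal model uses few patterns, but the candidates are too many to write down, and so they have to be reached by searching.

Two exact approaches are in use.
The \emph{boosting-type} approach \cite{kudo,saigo} alternates between refitting the model and searching for the pattern most correlated with the residual.
It needs at least one search for each pattern in the optimal model.
\emph{Safe pattern pruning} (SPP), due to Nakagawa, Suzumura, Karasuyama, Tsuda and Takeuchi \cite{spp}, was designed to remove this repetition.
One traversal of the pattern tree gives a set $\hat\cA$ that is certain to contain the optimal patterns, and one convex problem on $\hat\cA$ finishes the work.
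It is faster in the experiments of \cite{spp}, but comes with no bound on the size of $\hat\cA$.

This leaves open whether repeated searching is a weakness of boosting or a property of the problem.
Could a better rule always reduce the candidates to a manageable set after one search, or after a few?
The hardness of an individual search does not answer this question, since both approaches already accept that cost.

Our main contribution is to show that repetition is a property of the problem.
We construct databases whose optimal patterns form a chain, in which each pattern is the answer to a search specified by the preceding one.
The searches in the chain can be chosen freely.
Choosing them at random gives an unconditional lower bound that is linear in the number of optimal patterns (Theorem~\ref{th:search}).
Choosing them to follow a given computation shows that the same number of rounds characterizes the problem for algorithms that read the whole database (Theorem~\ref{th:general}).
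A second construction, which is stable under noise, determines the complexity classes of the item-set and graph problems (Theorem~\ref{th:complete}).
They lie one level apart in the polynomial hierarchy.

\subsection{Notation and outline}
We write $[n]=\{1,\dots,n\}$, $I(\cdot)$ for the indicator of a statement and $\bm 1$ for the all-ones vector.
The class $\PNP$ is polynomial time with an $\mathsf{NP}$ oracle, and $\mathsf P^{\mathsf{NP}[\log]}$ allows only logarithmically many queries.
The same notation is used for $\Sigma_2^p$ oracles.

\S\ref{sec:prelim} fixes the problem and the two notions of search, and reviews earlier work.
\S\ref{sec:main} states and proves the bounds on the number of rounds.
\S\ref{sec:complete} proves the completeness results, and \S\ref{sec:conc} concludes.
Auxiliary proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}
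A database is a list $\{(G_i,y_i)\}_{i\in[n]}$.
In item-set mining, a pattern is a nonempty subset of some record.
In graph mining, records are vertex-labeled graphs, not necessarily connected.
A pattern is then a connected subgraph of some record with at least one edge, taken up to label-preserving isomorphism.
Subgraphs need not be induced.
Let $\cT$ be the set of patterns, let $D=|\cT|$, and let $\bm x_t\in\{0,1\}^n$ have entries $x_{it}=I(t\subseteq G_i)$.

The model \eqref{eq:model} has fitted values $\bm f=\sum_t w_t\bm x_t+b\bm 1$.
Its residual $\bm\rho$ is given by $\rho_i=y_i-f_i$ in regression, and by $\rho_i=y_i\max\{0,1-y_if_i\}$ in classification, where $y_i\in\{\pm1\}$.
The two problems treated in \cite{spp} are then both
\begin{equation}\label{eq:primal}
 \min_{\bm w,b}\ \tfrac12\|\bm\rho\|_2^2+\lambda\|\bm w\|_1 ,\qquad \lambda>0 .
\end{equation}
A pattern is \emph{active} if its weight is nonzero.
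We write $s$ for the smallest number of active patterns in an optimal model.
A set of patterns is \emph{safe} if it contains the active patterns of some optimal model.
The smallest $\lambda$ at which $\bm w=\bm 0$ is optimal is $\lambda_{\max}$.

We use standard facts of convex duality \cite{boyd}.
A model is optimal if and only if
\begin{equation}\label{eq:kkt}
 \bm 1^\top\bm\rho=0,\qquad |\bm x_t^\top\bm\rho|\le\lambda\ \ (t\in\cT),\qquad
 \bm x_t^\top\bm\rho=\lambda\operatorname{sign}(w_t)\ \ (w_t\ne0).
\end{equation}
The optimal residual is the unique maximizer of the dual objective $\bm y^\top\bm\rho-\frac12\|\bm\rho\|_2^2$ under the first two conditions, together with $y_i\rho_i\ge0$ in classification.
The primal and dual values agree.
By \eqref{eq:kkt} and Carath\'eodory's theorem for cones, $s\le n$.
All of this also holds for the \emph{restricted problem} in which only a subset of $\cT$ may be used.

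\begin{lemm}\label{le:unique}
Suppose that \eqref{eq:kkt} holds with strict inequality for every inactive pattern, and that $\bm 1$ and the active columns are linearly independent.
In classification, suppose also that every $\rho_i$ is nonzero.
Then the optimal model is unique.
\end{lemm}
The proof is in the Appendix.

\subsection{Searches and rounds}\label{sec:models}
A \emph{round} is a batch of searches, all specified before any of their answers is seen.
We consider two kinds of search.

\paragraph{Pattern searches.}
The method knows $\bm y$, $\lambda$ and $\cT$, and learns the columns $\bm x_t$ only by searching.
A search consists of an ordering of all pairs in $\cT\times\{0,1\}^n$ and a number $h$.
It returns the first $h$ pairs of the form $(t,\bm x_t)$.
The method has \emph{budget} $Q$ if the numbers $h$ in each round sum to at most $Q$.
It may use randomness and unlimited computation.

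A boosting step is a pattern search with $h=1$.
The SPP criterion is a function of $\bm x_t$, and so an SPP traversal that retains at most $Q$ patterns is also one pattern search.
The same is true of top-$h$ mining under any quality measure.

\paragraph{General searches.}
The algorithm receives the whole database, with integer $\bm y$ and $\lambda$ written in unary, and runs in time polynomial in the input length $N$.
In the item-set setting, a search submits a Boolean circuit $A$ and receives any string $\sigma$ with $A(\sigma)=1$, or ``none'' if no such string exists.
In the graph setting, it receives any $\sigma$ such that $A(\sigma,u)=1$ for all $u$, or ``none''.
These are $\mathsf{NP}$ and $\Sigma_2^p$ searches, respectively.

The universal quantifier is what lets a search refer to the column of a graph pattern.
The string $\sigma$ supplies an embedding for each record claimed to contain the pattern, and $u$ ranges over possible embeddings into the other records.
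A general search can ask for many patterns at once, or for objects unrelated to the database.

\subsection{Existing results}
Finding the item-set best correlated with a response is $\mathsf{NP}$-hard \cite{morishita}.
For explicit real designs, the Lasso path can have exponentially many segments \cite{mairal}, and the complexity of tuning $\lambda$ is studied in \cite{sharma}.
These results do not bound the number of searches at a fixed $\lambda$.

Lower bounds on adaptivity are known for black-box convex optimization \cite{nemirovski}, for boosting with an adversarial weak learner \cite{karbasi} and for streaming linear programming \cite{chan,assadi}.
Here the searches are exact, the columns must come from a family of patterns closed under taking subpatterns, and the bound is in terms of the sparsity of the solution.
On the side of completeness, the closest result that we know is the $\PNP$-hardness of the nucleolus of graph games \cite{greco}, another problem with exponentially many implicit constraints.
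We know of no earlier classification of \eqref{eq:primal}.

Several ingredients below are classical.
They are pointer chasing \cite{nisan}, Clarkson's reweighting algorithm \cite{clarkson,gartner}, Krentel's description of oracle computations by lexicographic maxima \cite{krentel88,krentel92}, isolation \cite{mvv,vv}, and the encoding of constraints by pseudo-Boolean polynomials \cite{boros}.
What is new is the two constructions that make the optimum of \eqref{eq:primal} carry out such computations.

\section{The number of searches}\label{sec:main}

\subsection{Basic idea}
The patterns are divided into levels $0,1,\dots,r$.
The only pattern at level $0$ has correlation $\lambda+1$ with the response, and so it receives a small weight.
At each later level, all valid patterns have correlation exactly $\lambda$ in absolute value, with a sign that alternates between levels.
They are tied on the boundary of entering the model.

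Adjacent levels share some records.
The active pattern at level $j-1$ changes the residual on these records, and this breaks the tie at level $j$.
The valid pattern with the largest overlap becomes active.
Its weight is much smaller than that of its predecessor, so it cannot disturb the earlier choice, but it breaks the tie at the next level.
By designing the overlaps, we can make each level perform any search we like.

\subsection{Main theorems}
\begin{theo}[Pattern searches]\label{th:search}
The following hold for both regression and classification.
\begin{enumerate}
\item[(a)] For all $r\ge1$ and $m\ge2$ there is a distribution on graph databases with $O(r^3m^2)$ records, $D\le r2^{O(m)}$, responses in $\{\pm1\}$ and $\lambda=\lambda_{\max}-1$, as follows.
The optimal model is unique and has $s=2r+2$ active patterns.
If a method with budget $Q$ uses fewer than $r$ rounds and outputs at most $Q$ patterns, then its output is safe with probability at most $10r^2Q\,2^{-m}$.
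\item[(b)] For every database with $s\ge1$ and every $Q\ge8n^2$, a method with budget $Q$ finds an optimal model, with probability at least $0.99$, within $\lceil 2s\ln(100D)/\ln(Q/n^2)\rceil$ rounds.
\end{enumerate}
\end{theo}

Part (b) is Clarkson's algorithm, and is included for comparison.
Take $r$ polynomial in $m$ and $Q=2^{m/2}$, which is a fixed power of $D$.
Then the two parts show that the number of rounds is $\Theta(s)$.
In general they differ by the factor $\ln D/\ln(Q/n^2)$.

Some records in part (a) are large, and the method is not allowed to inspect them directly.
The next theorem removes both restrictions.

\begin{theo}[General searches]\label{th:general}
The following hold for item-sets and for graphs, in both regression and classification.
\begin{enumerate}
\item[(a)] An optimal model can be computed with $O(s+1)$ rounds of general search, without knowing $s$.
\item[(b)] Fix a deterministic polynomial-time algorithm that uses $r\ge1$ rounds of general search, where $r$ may grow with the input length.
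An input to it can be converted in randomized polynomial time into a database with responses in $\{\pm1\}$ and $\lambda=\lambda_{\max}-1$.
With probability at least $0.99$, the optimal model is unique and has $s=2r+2$ active patterns, and one of them encodes a complete run of the algorithm with correct answers to all searches.
\end{enumerate}
\end{theo}

A way of finding small safe sets in fewer rounds would therefore shorten every computation.
This remains true if the safe set is exponentially large and is given only by a rule.
We say that a general search \emph{describes} a set of patterns if that set consists of the first components of its solutions.
The set retained by the SPP rule has such a description.

\begin{coro}\label{co:rule}
Suppose that, on the databases of Theorem~\ref{th:general}(b), an algorithm with $q\ge1$ rounds produces a description of a safe set of at most $N^q$ patterns.
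Then the original $r$-round computation can be performed in $2q$ rounds, with success probability at least $0.9$.
\end{coro}
The proof is in the Appendix.
Unless $r$ rounds can always be simulated by $o(r)$ randomized rounds, a safe rule must thus use $\Omega(s)$ rounds or retain $N^{\Omega(s)}$ patterns.

\subsection{Proof of Theorems~\ref{th:search} and~\ref{th:general}}
We first encode a set $F\subseteq\{0,1\}^m$ in a database.
To treat both settings together, we regard an \emph{item} in the graph setting as an edge of a fixed graph whose vertices have distinct labels.
A set of items is then a graph, and containment of such graphs is inclusion of sets.
Only the connected sets are patterns.

A \emph{gadget} for $F$ and a list of Boolean circuits on $\{0,1\}^m$ consists of a set $J$ of items and some records with responses $\pm1$.
Put $\pen(t)=-\sum_i y_ix_{it}$, where the sum is over these records.
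We require the following properties.
\begin{enumerate}
\item[(G1)] Every $\sigma\in\{0,1\}^m$ has a pattern $t(\sigma)\subseteq J$.
Each input bit and each listed circuit has an item that is missing from $t(\sigma)$ exactly when that bit or circuit equals $1$ at $\sigma$.
\item[(G2)] Every pattern $t\subseteq J$ has $\pen(t)\ge0$, with equality exactly when $t=t(\sigma)$ for some $\sigma\in F$.
\item[(G3)] All records are subsets of $J$, except for at most one \emph{special} graph that uses only the vertex labels of this gadget.
Some record contains none of the $t(\sigma)$.
\end{enumerate}
Different gadgets always use disjoint items and labels.

\begin{lemm}\label{le:gadget}
Gadgets exist in the following cases.
\begin{enumerate}
\item[(a)] If $F=\{\sigma:A(\sigma)=1\}$ for a circuit $A$, an item-set gadget can be built in polynomial time.
\item[(b)] If $F=\{\sigma:A(\sigma,u)=1\text{ for all }u\}$, a graph gadget can be built in polynomial time.
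\item[(c)] Every $F$ has a graph gadget whose numbers of items and records are linear in $m$ plus the total size of the listed circuits.
All its patterns are subsets of $J$.
Their columns depend on $F$ only in that $t(\sigma)$ occurs in the special record if and only if $\sigma\notin F$.
\end{enumerate}
\end{lemm}
The proof is in the Appendix.

Next we link gadgets for sets $F_1,\dots,F_r$, with item sets $J_j$ and patterns $t_j(\sigma)$.
For each $j\in[r]$ we are given a score
\begin{equation}\label{eq:score}
 K_j(\sigma',\sigma)=\sum_p\alpha_{jp}(\sigma')\,\beta_{jp}(\sigma),
\end{equation}
where the circuits $\alpha_{jp}$ are listed in gadget $j-1$ and the circuits $\beta_{jp}$ in gadget $j$.
For $j=1$, every $\alpha_{1p}$ is the constant $1$ and the first argument is ignored.
Let $J_0$ consist of one new item, and put $\varepsilon_j=(-1)^j$.
The \emph{chain database} has the following records.
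\begin{enumerate}
\item The records of gadget $j$, with their responses multiplied by $\varepsilon_j$.
\item For each term of \eqref{eq:score}, two identical \emph{link} records with responses $+1$ and $-1$.
They consist of $J_{j-1}\cup J_j$ without the items of $\alpha_{jp}$ and $\beta_{jp}$.
Nothing is removed from $J_0$.
\item For each $j\in[r]$, $\lambda$ copies of $J_j$ with response $\varepsilon_j$, and also $\lambda+1$ copies of $J_0$ with response $+1$.
Here $\lambda=8M^2$, and $M$ is the total number of records of the first two kinds.
\item A \emph{mirror} copy of all these records, on new items and labels, with negated responses.
\end{enumerate}
The following lemma is the core of both theorems.

\begin{lemm}\label{le:chain}
Suppose that, for each $j\in[r]$, the string $\sigma_j$ is the unique maximizer of $K_j(\sigma_{j-1},\cdot)$ on $F_j$, and that the maximum is positive.
Then $\lambda_{\max}=\lambda+1$, and \eqref{eq:primal} has a unique optimum in both regression and classification.
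Its active patterns are $J_0,t_1(\sigma_1),\dots,t_r(\sigma_r)$ and their mirror images.
\end{lemm}

\begin{proof}
By symmetry it suffices to check patterns in the first half of the database.
A pattern $t\subseteq J_j$ satisfies
\begin{equation}\label{eq:corr}
 \varepsilon_j\bm x_t^\top\bm y=\lambda-\pen(t)\quad(j\ge1),\qquad \bm x_{J_0}^\top\bm y=\lambda+1,
\end{equation}
where $\pen(t)$ refers to gadget $j$ and is an integer in $[0,M]$.
Every other pattern occurs only in link records or special records, and hence in at most $M$ records.
Since $\bm 1^\top\bm y=0$, we obtain $\lambda_{\max}=\max_t|\bm x_t^\top\bm y|=\lambda+1$.

Let $\bm z_0,\dots,\bm z_r$ be the columns of the claimed active patterns.
Put $n_j=\|\bm z_j\|_2^2\ge\lambda$ and
\[
 k_j=\bm z_{j-1}^\top\bm z_j=2K_j(\sigma_{j-1},\sigma_j)\in[2,M].
\]
Columns from nonadjacent levels are orthogonal.
Set $k_{r+1}=q_{r+1}=u_{r+1}=0$, and define
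\[
 q_j=\frac{k_j}{n_j-k_{j+1}q_{j+1}}\quad(j=r,\dots,1),\qquad
 u_0=\frac1{n_0-k_1q_1},\qquad u_j=q_ju_{j-1}.
\]
Backward induction gives $0<q_j\le2M/\lambda=1/(4M)$, and then $0<u_0\le1/(4M^2)$.
By construction,
\begin{equation}\label{eq:tri}
 n_0u_0-k_1u_1=1,\qquad n_ju_j=k_ju_{j-1}+k_{j+1}u_{j+1}\quad(j\in[r]).
\end{equation}

Give $\bm z_j$ the weight $\varepsilon_ju_j$, give its mirror image the opposite weight, and set $b=0$.
A record contains at most two active patterns, and if it contains two, their weights have opposite signs.
Hence $|f_i|\le u_0<1$.
In both problems we therefore have $\bm\rho=\bm y-\bm f$ and $0<|\rho_i|<2$.
The mirror gives $\bm 1^\top\bm\rho=0$.
Equations \eqref{eq:corr} and \eqref{eq:tri} give $\varepsilon_j\bm z_j^\top\bm\rho=\lambda$ for every $j$.

Consider an inactive pattern $t\subseteq J_j$, so that $j\ge1$.
Its column differs from $\bm z_j$ in at most $M$ records.
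Subtracting the equation for $\bm z_j$ gives
\begin{equation}\label{eq:slack}
 \varepsilon_j\bm x_t^\top\bm\rho-\lambda
 =-\pen(t)+u_{j-1}\bigl(\bm x_t^\top\bm z_{j-1}-k_j\bigr)+E,
 \qquad |E|\le M(u_j+u_{j+1})\le\frac{u_{j-1}}2 .
\end{equation}
If $\pen(t)\ge1$, the right-hand side is at most $-1+(M+1)u_0<0$.
If $\pen(t)=0$, then $t=t_j(\sigma)$ for some $\sigma\in F_j\setminus\{\sigma_j\}$.
In that case $\bm x_t^\top\bm z_{j-1}=2K_j(\sigma_{j-1},\sigma)\le k_j-2$, and the right-hand side is again negative.
In both cases it exceeds $-M-1>-2\lambda$.
Thus $|\bm x_t^\top\bm\rho|<\lambda$.
The remaining patterns satisfy $|\bm x_t^\top\bm\rho|\le2M<\lambda$.

By (G3), some record contains no active pattern.
Each record $J_j$ contains only the active pattern of its own level.
So $\bm 1$ and the active columns are linearly independent, and Lemma~\ref{le:unique} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:search}]
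(a) Choose independent uniformly random functions $\pi_1,\dots,\pi_r:\{0,1\}^m\to\{0,1\}^m$.
Let $F_j=\{(a,\pi_j(a))\}\subseteq\{0,1\}^{2m}$, and use the gadgets of Lemma~\ref{le:gadget}(c).
Take
\[
 K_j\bigl((a,a'),(c,c')\bigr)=1+\#\{i:c_i=a'_i\},
\]
with $a'=0^m$ when $j=1$.
This has the form \eqref{eq:score} with $O(m)$ terms, so $M=O(rm)$ and the stated sizes follow.
The data $\bm y$, $\lambda$ and $\cT$ do not depend on the functions.
Put $a_0=0^m$ and $a_j=\pi_j(a_{j-1})$.
By Lemma~\ref{le:chain}, every safe set contains $t_r(a_{r-1},a_r)$.

Fix the random choices of the method, and assume that it uses exactly $r-1$ rounds.
Regard a pair $(t,\bm z)$ as the claim that $\bm x_t=\bm z$.
Each claim either has a truth value known in advance, or is equivalent to one statement $\pi_j(a)=a'$ or $\pi_j(a)\ne a'$.
In the second case we say that it has level $j$.

We expose the functions gradually.
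An argument $a$ of $\pi_j$ is \emph{open} until $\pi_j(a)$ is exposed.
A \emph{probe} tests an undecided equality $\pi_j(a)=a'$.
We expose $\pi_j(a)$ as soon as a probe finds it, or as soon as $2^{m-1}$ values have been excluded.
Conditionally on everything seen so far, the values at open arguments are independent, and each is uniform on more than $2^{m-1}$ possibilities.

In round $j$, for each search with parameter $h$ and each level $l>j$, go through the level-$l$ claims in the order of the search.
Probe when necessary, and stop when $h$ claims have been found true or none remain.
After these probes, expose all of $\pi_j$.
The earlier functions are already exposed, so this information determines every answer in the round.

A probe makes the claim under examination true with probability at least $2^{-m}$.
At a given level, at most $rQ$ claims are found true over all rounds.
The expected number of probes at that level is therefore at most $rQ2^m$.
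A probe finds the value with probability at most $2^{1-m}$, and exposure by exclusion requires $2^{m-1}$ probes.
Hence the probes expose at most $4rQ$ arguments of each function in expectation.

Initially $a_0$ is open for $\pi_1$.
Suppose that $a_{j-1}$ is open for $\pi_j$ at the start of round $j$.
This round makes no probes at level $j$.
When $\pi_j$ is exposed, $a_j$ is therefore uniform on more than $2^{m-1}$ values, conditionally on all probes at level $j+1$.
So the probability that $a_{j-1}$ was open for $\pi_j$ but $a_j$ is not open for $\pi_{j+1}$ is at most $8rQ2^{-m}$.

Consequently $a_{r-1}$ is open for $\pi_r$ after the last round, except with probability at most $8r^2Q2^{-m}$.
If it is open, a list of $Q$ patterns contains $t_r(a_{r-1},a_r)$ with probability at most $2Q2^{-m}$.
Adding the two bounds proves (a).

(b) Put $L=Q/n^2>e^2$, and give every pattern mass $1$.
In each round, draw $Q$ independent patterns with probabilities proportional to their masses, and solve the restricted problem on them.
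If its residual is $\bm\rho$, multiply by $L$ the mass of every \emph{violating} pattern, meaning one with $|\bm x_t^\top\bm\rho|>\lambda$.
Keep the best model seen.
The mass of $t$ is a known function of $\bm x_t$.
A draw is thus one pattern search: attach independent unit exponential variables to the patterns, divide by the masses, and take the smallest.

The restricted problem on $Q+1$ draws has an optimum that uses at most $n$ of them.
Deleting any other draw leaves the residual unchanged.
By symmetry, the last draw violates the solution for the first $Q$ with probability at most $n/(Q+1)$.
The total mass therefore grows in expectation by a factor of at most $1+1/n\le e^{1/s}$ per round.

Fix an optimal model with $s$ patterns.
If none of them is violating in some round, then $\bm\rho$ is dual feasible for the problem restricted to these $s$ patterns.
Its dual value is then at most the global optimum, so the model of that round is optimal.
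If $T$ rounds all fail, one of the $s$ patterns must therefore have mass at least $L^{T/s}$.
By Markov's inequality this has probability at most $D(e/L)^{T/s}\le DL^{-T/(2s)}$, which proves (b).
\end{proof}

For the second theorem we need a normal form for computations with searches.
It is Krentel's argument \cite{krentel88,krentel92}, applied to batches.

\begin{lemm}\label{le:lex}
From an algorithm as in Theorem~\ref{th:general}(b) and its input, one can construct in polynomial time a nonempty set $F\subseteq\{0,1\}^m$, described as in Lemma~\ref{le:gadget}(a) or (b) according to the setting, and circuits $v_1,\dots,v_r$ with values in $\{0,\dots,V-1\}$, where $V$ is polynomially bounded.
Every $\sigma\in F$ that lexicographically maximizes $(v_1(\sigma),\dots,v_r(\sigma))$ encodes a run with correct answers to all searches.
\end{lemm}
The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{th:general}]
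(a) We first bound the denominator of the value of a restricted problem with at most $k$ patterns.
Let $H$ be the set of all records in regression, and the set of records with nonzero optimal residual in classification.
If $H$ is empty, the value is $0$.
Otherwise, restrict $\bm 1$ and the active columns to $H$, and let $Z$ consist of a maximal independent subset of them.
Then $\bm\rho_H=\bm y_H-Z\bm c$ for some $\bm c$, and $Z^\top\bm\rho_H$ is integral by \eqref{eq:kkt}.
Hence $\Delta\bm\rho$ is integral, where $\Delta=\det(Z^\top Z)\le n^{k+1}$ by Hadamard's inequality.
The value $\bm y^\top\bm\rho-\frac12\|\bm\rho\|_2^2$ thus has denominator at most $2n^{2k+2}$.
All such values lie in $[0,N^2]$, and distinct ones differ by at least $1/(4n^{4k+4})$.

A restricted problem is a convex quadratic program, and can be solved exactly in polynomial time \cite{kozlov}.
One general search can therefore ask for at most $k$ patterns, with their columns, whose restricted value is at most a given threshold.
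With $N+1$ equally spaced thresholds, one round shortens an interval containing the best value by a factor $N$.
After $O(k)$ rounds we have a best set of at most $k$ patterns.
One more search looks for a violating pattern, and so decides whether its model is globally optimal.
Trying $k=1,2,4,\dots$ uses $O(s+1)$ rounds in total.

(b) Take $F$ and $v_1,\dots,v_r$ from Lemma~\ref{le:lex}.
Let $S_j\subseteq F$ be the set of lexicographic maximizers of $(v_1,\dots,v_j)$, with $S_0=F$.
Choose $\omega_1,\dots,\omega_m$ independently and uniformly from $[R]$, where $R=100rm$, and put $\omega(\sigma)=\sum_i\omega_i\sigma_i$.
The isolation lemma \cite{mvv} states that $\omega$ has a unique maximizer on any fixed nonempty subset of $\{0,1\}^m$ with probability at least $1-m/R$.
With probability at least $0.99$, it therefore has a unique maximizer on each of $S_1,\dots,S_r$.

Let $U=mR+1$, take $F_j=F$ at every level, and set
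\[
 K_j(\sigma',\sigma)=UV\cdot\#\{i<j:v_i(\sigma)=v_i(\sigma')\}+Uv_j(\sigma)+\omega(\sigma)+1 .
\]
This has the form \eqref{eq:score} with polynomially many terms.
Indeed, an equality test is $\sum_v I(v_i(\sigma')=v)I(v_i(\sigma)=v)$, and a polynomially bounded nonnegative integer function $g$ is $\sum_{p\ge1}I(g(\sigma)\ge p)$.

We have $\omega<U$ and $Uv_j+\omega<UV$.
So if $\sigma'\in S_{j-1}$, the maximizers of $K_j(\sigma',\cdot)$ on $F$ are exactly the maximizers of $\omega$ on $S_j$.
By induction, Lemma~\ref{le:chain} applies with the gadgets of Lemma~\ref{le:gadget}(a) or (b).
The active pattern at level $r$ is $t_r(\sigma)$ for some $\sigma\in S_r$, which encodes a correct run.
\end{proof}

\subsection{Practical considerations}
\paragraph{Warm starts.}
In a chain database, $\lambda/\lambda_{\max}=1-1/(8M^2+1)$, and the exact solution at $\lambda_{\max}$ is known in advance.
The lower bounds thus hold at the first step of a fine regularization path.
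They do not contradict the safety of SPP.
They show that the set it retains must sometimes be exponentially large, and that sharpening its criterion cannot prevent this.

\paragraph{Approximate optimality.}
For any $\epsilon\ge N^{-O(1)}$, one round of general search finds a model whose objective value is within $\epsilon$ of the optimum.
It suffices to ask, for each multiple of $\epsilon$ up to $N^2+\epsilon$, for at most $n$ patterns whose restricted value is at most that number.
With general searches, the need for many rounds therefore comes from exactness, which is what a safe rule promises.

\paragraph{What counts as a round.}
A traversal that revises its criterion using the patterns it has already found counts as several rounds.
Exact maximization of a fixed criterion, at any precision, is one pattern search.
It can take several rounds of general search.
The algorithm of Theorem~\ref{th:general}(a) searches over tuples of patterns and is not proposed for practical use.

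\section{Complexity of prediction}\label{sec:complete}
The chain database relies on exact ties, and its last weights are exponentially small.
One might hope that the difficulty disappears with noisy responses, or that it does not affect predictions.
Our last theorem rules out both hopes.
Let \textsc{Prediction} be the following problem: given a regression database, $\lambda$ and a new record $G$, does some optimal model predict at least $5$ on $G$?

\begin{theo}\label{th:complete}
Under deterministic polynomial-time many-one reductions, \textsc{Prediction} is $\PNP$-complete for item-sets and $\PS$-complete for graphs.
The hard instances have $\lambda=1$ and integer responses in $[-300,300]$.
Moreover, the following remain true if $\lambda$ is replaced by any number in $(0,1]$ and each response is changed by at most $1$.
The optimum is unique, its active set is unchanged, and all active weights have absolute value at least $7$.
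The prediction is at least $8$ on yes-instances and at most $1$ on no-instances.
\end{theo}

The proof forces each residual to a prescribed value, however the responses are perturbed.
The prescribed values are powers of two, which make the active pattern a lexicographic maximum.

\begin{proof}
\emph{Membership.}
Compute the optimal residual by Theorem~\ref{th:general}(a).
By \eqref{eq:kkt}, the optimal models are the solutions of the $n$ linear equations $\bm f=\bm y-\bm\rho$, with sign-constrained weights on the patterns that satisfy $|\bm x_t^\top\bm\rho|=\lambda$.
The condition on $G$ adds one inequality.
If this system is feasible, it has a solution with at most $n+1$ patterns, and so one more general search decides the problem.
A general search can be simulated by polynomially many $\mathsf{NP}$ or $\Sigma_2^p$ queries, by fixing its solution bit by bit.

\emph{The prescribed residual.}
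Take an input to a language in the relevant class, and apply Lemma~\ref{le:lex}.
Prefix each string of $F$ with its values $v_1,\dots,v_r$ in binary, and append the answer of the encoded run.
This gives a nonempty set of the same kind, again written $F\subseteq\{0,1\}^m$.
Its lexicographically largest element $\sigma^*$ ends with the correct answer.

Take a gadget for $F$, with item set $J$ and $M$ records, and let $\ell$ be the least integer with $2^\ell\ge2(M+1)$.
We prescribe a value $\theta_i$ for each record, and will arrange that $\bm\rho=\lambda\bm\theta$.
A gadget record with response $\pm1$ gets $\theta_i=\pm2^{-\ell}$; its response will be replaced below.
For each $k\in[m]$, add the record consisting of $J$ without the item of input bit $k$, and give it $\theta_i=2^{-\ell-k}$.
For a pattern $t\subseteq J$, the sum of $\theta_i$ over those of these records that contain $t$ is
\[
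 g(t)=2^{-\ell}\Bigl(-\pen(t)+\sum_{k\in[m]}2^{-k}I(\text{the item of bit $k$ is not in }t)\Bigr).
\]
Its unique maximizer is $t^*=t(\sigma^*)$, and $0\le g(t^*)-g(t)\le\frac12$.
Add one more record $G_0=J$ with $\theta_0=1-g(t^*)\in(0,1]$.
Then $\frac12\le\bm x_t^\top\bm\theta\le1$ for all patterns $t\subseteq J$, and the value $1$ is attained only at $t^*$.

\emph{Enforcing the prescribed values.}
Each record so far, other than $G_0$, has a value $\eta2^{-L}$ with $\eta\in\{\pm1\}$ and $L\ge1$.
Give it its own group of records $A_j,A'_j,C_j$ for $j\in[L]$, where $A_L$ is the record itself and the others are new.
Prescribe
\[
 \theta(A_j)=\theta(A'_j)=\eta2^{-j},\qquad \theta(C_j)=\eta(1-2^{-j}).
\]
For each $j$, introduce three \emph{auxiliary} items, which occur exactly in the sets of records
\begin{equation}\label{eq:aux}
 \{A_j,C_j\},\qquad\{A'_j,C_j\},\qquad\{A_j,A'_j,C_{j-1}\},
\end{equation}
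where $C_0$ is omitted.
For graphs, an auxiliary item is a separate edge with new labels.

The values on each set in \eqref{eq:aux} sum to $\eta$.
Any two of these sets share at most one record, and each has at most one record that contains items of $J$.
So a pattern containing an auxiliary item and any other item occurs in only one record, where $|\theta_i|<1$.
The same is true of a pattern with repeated labels, which occurs only in the special graph.

Finally, add a mirror copy with negated $\bm\theta$, and one record that contains no pattern, with $\theta_i=0$.
Then $\bm 1^\top\bm\theta=0$ and $|\bm x_t^\top\bm\theta|\le1$ for all $t$.
Equality holds only for $t^*$, the single auxiliary items and their mirror images.

\emph{Responses and weights.}
Give the last record response $0$, and give $G_0$ response $10$.
A record in a group with sign $\eta$ gets $100\eta$ times its number of auxiliary items, which is at most three.
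Negate the responses in the mirror.
Neither the records nor the responses depend on $\sigma^*$, so the database can be built in polynomial time.

Now perturb each response by at most $1$, take $\lambda\in(0,1]$, and solve $\bm f=\bm y-\lambda\bm\theta$ using only the patterns with $|\bm x_t^\top\bm\theta|=1$.
The last record determines $b\in[-1,1]$.
The record $G_0$ determines $w_{t^*}=y_0-\lambda\theta_0-b\in[7,12]$.
Write the weights of the three items in \eqref{eq:aux} as $100\eta+p_j$, $100\eta+p'_j$ and $100\eta+d_j$, and put $d_{L+1}=0$.
The remaining equations for the group are
\[
 p_j+d_j=\delta(A_j),\qquad p'_j+d_j=\delta(A'_j),\qquad p_j+p'_j+d_{j+1}=\delta(C_j).
\]
Here $\delta$ at record $i$ is its perturbation minus $\lambda\theta_i+b+w_{t^*}x_{it^*}$, so $|\delta|\le15$.
Eliminating $p_j$ and $p'_j$ gives
\[
 2d_j=\delta(A_j)+\delta(A'_j)-\delta(C_j)+d_{j+1}.
\]
There is thus a unique solution, and it has $|d_j|\le45$ and $|p_j|,|p'_j|\le60$.
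Every auxiliary weight has sign $\eta$ and absolute value at least $40$.
The mirror is treated in the same way.

Hence \eqref{eq:kkt} holds with $\bm\rho=\lambda\bm\theta$.
Unique solvability shows that $\bm 1$ and the active columns are linearly independent, and Lemma~\ref{le:unique} applies.

Let $G$ be $J$ without the item of the last input bit.
The only active pattern that $G$ can contain is $t^*$, and it does so exactly when $\sigma^*$ ends with $1$.
The prediction is then $b+w_{t^*}=y_0-\lambda\theta_0\ge8$.
Otherwise it is $b\le1$.
\end{proof}

\begin{coro}\label{co:collapse}
Suppose that a deterministic algorithm with a constant number of rounds of general search always describes a safe set of polynomial size.
Then $\PNP=\mathsf P^{\mathsf{NP}[\log]}$ in the item-set setting, and $\PS=\mathsf P^{\Sigma_2^p[\log]}$ in the graph setting.
If \textsc{Prediction} for graphs can be solved in polynomial time with a SAT or subgraph isomorphism oracle, then the polynomial hierarchy collapses to $\PNP$.
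\end{coro}
The proof is in the Appendix.

\section{Conclusions}\label{sec:conc}
An optimal pattern model can encode one round of search for every two of its active patterns.
A number of searches linear in the size of the model is therefore needed in the worst case, whether one asks for the model or only for a small safe set.
Prediction with the optimal model is complete for $\PNP$ on item-sets and for $\PS$ on graphs.

The lower bound for pattern searches is unconditional, whereas those for explicit databases are reductions and use patterns of unbounded size.
None of them describes typical data.
Two questions remain open: whether the factor $\ln D/\ln(Q/n^2)$ in Theorem~\ref{th:search}(b) is necessary, and which conditions on a database guarantee that one search leaves few patterns.

\appendix
\section{Proofs}

\paragraph{Proof of Lemma~\ref{le:unique}.}
Let $(\bm w',b')$ be another model, with fitted values $\bm f'$.
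By convexity, its loss is at least the loss at $\bm f$ minus $\bm\rho^\top(\bm f'-\bm f)$.
Equality forces $\bm f'=\bm f$, since the loss is strictly convex near $\bm f$.
By \eqref{eq:kkt}, $\bm\rho^\top\bm f=\lambda\|\bm w\|_1$.
The objective at $(\bm w',b')$ therefore exceeds the objective at $(\bm w,b)$ by at least
\[
 \sum_t\bigl(\lambda|w'_t|-w'_t\,\bm x_t^\top\bm\rho\bigr)\ge0 .
\]
If $(\bm w',b')$ is optimal, then $\bm f'=\bm f$ and $\bm w'$ vanishes on the inactive patterns.
Linear independence gives $(\bm w',b')=(\bm w,b)$. \qed

\paragraph{Proof of Lemma~\ref{le:gadget}.}
Build one circuit of NAND gates that computes the listed circuits and the negation of every input bit.
In case (a), let it also compute $A$.
Take one item for each wire, and one dummy item.
For a pattern $t\subseteq J$, put $z_a=I(a\notin t)$.
The record $J\setminus B$ contains $t$ exactly when $\prod_{a\in B}z_a=1$.
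A polynomial in the $z_a$ with small integer coefficients can thus be added to $\pen$ by repeating such records with responses $\pm1$.

For a gate with inputs $a,a'$ and output $c$, add
\[
 1-z_c-z_az_{a'}+2z_az_{a'}z_c ,
\]
which is $0$ if the gate is consistent and $1$ otherwise.
For the dummy item $a$, add $z_a$, which penalizes its absence.
The sum is nonnegative.
It vanishes exactly on the sets $t(\sigma)$ that consist of the dummy item and the wires with value $0$ on input $\sigma$.
This gives (G1).
The record without the dummy item contains no $t(\sigma)$.
It remains to penalize the strings outside $F$.

(a) Add $1-z_c$, where $c$ is the output wire of $A$.

(b) By the usual encoding of circuits, there is a 3-CNF formula $\psi(\sigma,u')$ of polynomial size that is satisfiable in $u'$ exactly when $\sigma\notin F$.
Form a \emph{frame} with a center, one vertex for each variable of $\psi$ and one vertex for each clause.
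Join each variable to the center and to the clauses in which it occurs.
Make the frame edges additional items, and penalize their absence as for the dummy item, so that they belong to every $t(\sigma)$.
The items of input bit $i$ and of its negation are pendant edges at the variable $\sigma_i$.
All remaining items are pendant edges at the center.
All vertices have distinct labels, and each $t(\sigma)$ is connected.

The special record has response $-1$ and is built as follows.
It has the center with its pendant edges.
It has two copies of each variable, one for each truth value, both joined to the center.
It has one copy of each clause for each satisfying assignment of that clause's variables, joined to the corresponding copies of these variables.
The pendant edge of input bit $i$ is attached only to the copy $\sigma_i=0$, and that of its negation only to the copy $\sigma_i=1$.
Copies keep the label of their original.

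A label-preserving embedding of $t(\sigma)$ into this graph is precisely an assignment that extends $\sigma$ and satisfies every clause.
The special record therefore adds $1$ to $\pen(t(\sigma))$ exactly when $\sigma\notin F$.

(c) Make the items the edges of a star with distinct labels.
The patterns $t(\sigma)$ are pairwise incomparable, because each contains exactly one of the two items belonging to an input bit and its negation.
Let the special record, with response $-1$, be the disjoint union of all $t(\sigma)$ with $\sigma\notin F$ and all nonempty proper subsets of all $t(\sigma)$.
A connected pattern must embed in a single component.
So $t(\sigma)$ occurs exactly when $\sigma\notin F$, and no other occurrence depends on $F$. \qed

\paragraph{Proof of Lemma~\ref{le:lex}.}
Clock the algorithm so that, whatever answers it receives, it makes exactly $r$ batches of fewer than $V$ searches and halts in polynomial time.
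A \emph{transcript} is a string of fixed length that gives, for each search, either ``none'' or a proposed solution.
Let $F$ consist of the transcripts in which every proposed solution solves the search that the algorithm makes after the preceding batches.
The entry ``none'' is always allowed, so $F$ is nonempty.
Membership in $F$ is checked by a circuit, with one block of universal variables in the graph setting.

Let $v_j$ count the proposed solutions in batch $j$.
Suppose that a transcript in $F$ has an incorrect ``none'' in batch $j$.
Replace this entry by a solution, and replace all entries in later batches by ``none''.
The result is in $F$, has the same $v_1,\dots,v_{j-1}$, and has a larger $v_j$.
A lexicographic maximizer therefore contains only correct answers. \qed

\paragraph{Proof of Corollary~\ref{co:rule}.}
Construct the database, and spend $q$ rounds to obtain a description of the safe set $\hat\cA$.
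With probability at least $0.99$, the set $S=\{\sigma\in F:t_r(\sigma)\in\hat\cA\}$ contains an element of $S_r$.
It has at most $N^q$ elements and is described by a general search.
Order it by $(v_1,\dots,v_r)$, breaking ties by the string itself.
It suffices to find its largest element, which we do by hashing as in \cite{vv}.

Let $B$ be the number of elements of $S$ above the best one found so far, with $B=|S|$ initially.
For each $l\in[m+2]$, draw $8N^2$ independent random affine maps $h:\mathbb F_2^m\to\mathbb F_2^l$.
In one round, ask for each map for one of these $B$ elements with $h(\sigma)=0$.

Suppose that $B\ge1$, and consider the $l$ with $2B\le2^l<4B$.
By pairwise independence, a given element is the only one mapped to zero with probability at least $2^{-l}(1-B2^{-l})\ge1/(8B)$.
One of the top $\lceil B/N\rceil$ elements is thus isolated with probability at least $1/(8N)$ per map.
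Except with probability $e^{-N}$, the round reduces $B$ to less than $B/N$.
At most $\min\{q,m\}\le N$ successful rounds are needed, and the total failure probability is at most $0.01+Ne^{-N}<0.1$. \qed

\paragraph{Proof of Corollary~\ref{co:collapse}.}
Apply the algorithm to the databases of Theorem~\ref{th:complete}.
In one more round, ask for $k$ distinct strings $\sigma\in F$ with $t(\sigma)$ in the safe set, for every $k$ up to the polynomial size bound.
The longest answer lists all such strings, and the largest of them is $\sigma^*$.
Every language in the relevant class is therefore decided with a constant number of rounds.

Apply Lemma~\ref{le:lex} to this new algorithm.
Its vector $(v_1,\dots,v_r)$ has polynomially many possible values, so binary search finds the maximum with logarithmically many oracle queries.
One further query asks whether a transcript with this value accepts.
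This proves the first assertion.
The hypothesis of the second assertion gives $\PS=\PNP$ by Theorem~\ref{th:complete}, which collapses the hierarchy to $\PNP$. \qed

\end{document}
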